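\documentclass{llncs}
\usepackage{a4wide,amsmath,amssymb}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{{\rm e}}
\numberwithin{equation}{section}

\begin{document}
\title{Vacation and polling models with general retrial times and random glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a cyclic polling model with Poisson arrivals in which a customer is served only after arriving, or retrying, during a glue period of its queue. Service times, switchover times and the (positive) glue periods have arbitrary distributions with finite means. For exponential retrial times we extend the product formula of Abidini, Boxma and Resing from constant to random glue periods. For arbitrary non-lattice retrial times with finite means we give a necessary and sufficient stability condition, and we express the joint queue length generating function at cycle beginnings as a limit of series. A load below one does not always suffice: a moment condition links the retrial times to the service, switchover and glue times. When service and retrial times have finite variances, we also determine the heavy-traffic limit of this joint distribution.
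\\
{\bf Keywords: polling model, general retrial times, glue periods, stability, heavy traffic}
\end{abstract}

\section{Introduction}

In a retrial queue, a customer who cannot be accepted joins an orbit and tries again later; see Falin and Templeton \cite{Falin}. Most of the theory assumes exponential retrial times, because otherwise every customer in orbit carries its own clock. For the $M/G/1$ retrial queue with general retrial times, see Yang et al.\ \cite{Yang} for approximations, and Koba and Kovalenko \cite{Koba} and Kernane \cite{Kernane} for work on stability.

In a polling model, one server attends several queues in turn. Resing \cite{Resing} showed that many such models are multitype branching processes with immigration, so that their queue length generating functions are infinite products.

Motivated by optical switches, Boxma and Resing \cite{BR} and Abidini, Boxma and Resing \cite{ABR} combined the two features by means of {\em glue periods}. Each visit of the server is preceded by such a period, and only customers who arrive or retry in it are served. The main theorem of \cite{ABR} (Theorem 3 there) assumes constant glue periods and exponential retrial times. It states that, if the load $\rho$ is below one, the joint queue length generating function at the start of a cycle is an infinite product. Remark 2 of that paper raises the problem of random glue periods, and suggests a multinomial version of the product for one queue and finitely many glue lengths.

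Three later papers are closest to ours. Abidini, Boxma, Kim, Kim and Resing \cite{ABKKR} compute queue length moments for exponential glue periods. For general glue periods they obtain a pseudo conservation law and approximate mean waiting times. For constant glue periods, Kim and Kim \cite{KK} derive the waiting time transform, and Abidini, Dorsman and Resing \cite{ADR} derive the heavy-traffic limit. All three assume exponential retrial times.

In this paper we remove both restrictions of the theorem of \cite{ABR}. Service, switchover and glue times are general, with finite means. Our contributions are as follows.

(i) For exponential retrial times, the generating function is the expectation of an infinite product (Theorem \ref{thm:prod}). Under finite second moments, exact mean queue lengths follow from finitely many linear equations (Theorem \ref{thm:arb}).

(ii) Our main result, Theorem \ref{thm:main}, allows any non-lattice retrial times $R_i$ with finite means. The system is stable if and only if $\rho<1$ and
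\[
\int_0^\infty \E\min\{1,V^2\,\P(R_i>x)\}\,dx<\infty
\]
for every $i$ and every service, switchover or glue time $V$. Some systems with finite means are therefore unstable at every positive load. The theorem also gives an exact expression for the generating function, as a limit of series rather than in closed form.

(iii) If service and retrial times also have finite variances, the scaled queue length vector at cycle beginnings converges, as $\rho\uparrow1$, to a gamma variable times an independent random vector (Theorem \ref{thm:ht}).

Part (i) is the easy step: the glue periods act as a random environment for the branching process, a setting studied by Key \cite{Key} and, for other polling models, by Vatutin \cite{Vatutin}. In (ii) and (iii) the branching structure is lost. We use instead that the orbit is Poisson when one conditions on the history of the server. This idea comes from work on the greedy server by Foss, Rolla and Sidoravicius \cite{FRS} and Rolla and Sidoravicius \cite{RS}.

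Section \ref{sec:exp} treats exponential retrial times and Section \ref{sec:gen} general ones. Section \ref{sec:concl} lists some open problems.

\section{Queue length analysis for exponential retrial times}
\label{sec:exp}

\subsection{Model description}
\label{sec:model}

One server visits $Q_1,\dots,Q_N$ cyclically; the case $N=1$ is the vacation model. Type-$i$ customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$. They have service times $B_i$ with mean $b_i\in(0,\infty)$. A visit to $Q_i$ is preceded by a glue period $G_i>0$ and followed by a switchover time $S_i\ge0$. Both are random, with finite means.

A type-$i$ customer makes a first attempt on arrival. An attempt succeeds if it falls in a glue period of $Q_i$. The customer is then {\em glued}, and the next visit serves exactly the glued customers. After a failed attempt the customer stays in orbit for a retrial time $R_i>0$ and tries again. All these times form i.i.d.\ sequences, independent of each other and of the arrivals. Put
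\[
\rho_i:=\lambda_ib_i,\qquad \rho:=\sum_i\rho_i,\qquad r:=\sum_i(\E G_i+\E S_i).
\]

A {\em stage} consists of a glue period, a visit and a switchover. Stage $n$ belongs to $Q_{i(n)}$, where $i(n)\equiv n \pmod N$. Some more notation:
\begin{itemize}
\item $t_n$ is the starting time of stage $n$;
\item $g_n$, $v_n$ and $s_n$ are the lengths of its glue period, visit and switchover;
\item $k_n$ is the number of customers served in it;
\item $X_n=(X_{n,1},\dots,X_{n,N})$ counts the customers present at time $t_n$.
\end{itemize}
The system starts empty at $t_1=0$. Let $J\ge1$ be the number of cycles until it is again empty at the start of a cycle, and let $T:=t_{JN+1}$. The system regenerates at $T$, and we call it {\em stable} if $\E T<\infty$.

If the system is stable, Wald's identity gives $\E T=\rho\E T+r\E J$. Hence $\rho<1$, and the mean cycle time is $\bar C:=r/(1-\rho)$. Since $\P(J=1)>0$, the vector $X_{nN+i}$ then converges in total variation to a limit $X^{(i)}$; see \cite[Chapter VI]{Asmussen}. Conversely, Wald's identity bounds the mean length of the first $J\wedge n$ cycles by $r\E J/(1-\rho)$ when $\rho<1$. So
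\begin{equation}
\rho<1 \text{ and } \E J<\infty \quad\Longrightarrow\quad \text{the system is stable}.
\label{eq:J}
\end{equation}

For $|z_j|\le1$ we write $z^x:=\prod_jz_j^{x_j}$, $X^{(i)}(z):=\E[z^{X^{(i)}}]$, $X(z):=X^{(1)}(z)$ and
\[
\lambda(z):=\sum_j\lambda_j(1-z_j),\qquad \beta_i(z):=\E[\e^{-\lambda(z)B_i}],\qquad \sigma_i(z):=\E[\e^{-\lambda(z)S_i}].
\]
The vector $z[i;w]$ is $z$ with its $i$th coordinate replaced by $w$.

\subsection{Queue length analysis at embedded time points}

In the rest of this section $R_i$ is exponential with rate $\nu_i$. In a glue period of length $g$, the type-$i$ customers in orbit are then glued independently with probability $p_i(g):=1-\e^{-\nu_ig}$. Define
\[
f_i(z,g):=z\big[i;(1-p_i(g))z_i+p_i(g)\beta_i(z)\big],\qquad
K_i(z,g):=\sigma_i(z)\,\e^{-g\lambda(z[i;\beta_i(z)])}.
\]
Each glued customer is replaced by the arrivals during its service. Thus, as in \cite{ABR},
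\begin{equation}
\E[z^{X_{n+1}}\mid X_n,g_n]=K_{i(n)}(z,g_n)\,f_{i(n)}(z,g_n)^{X_n}.
\label{eq:step}
\end{equation}
To iterate backwards, take independent $g_0,g_{-1},\dots$, with $g_m$ distributed as $G_{i(m)}$. Put $z^{(0)}:=z$ and $z^{(m-1)}:=f_{i(m)}(z^{(m)},g_m)$. Finally let
\[
d(z):=\max_j|1-z_j|/b_j,\qquad \gamma:=1-(1-\rho)\,\E\min_ip_i(G_i).
\]

\begin{theorem}
\label{thm:prod}
If the retrial times are exponential and $\rho<1$, then the system is stable and
\begin{equation}
X(z)=\E\prod_{m\le0}K_{i(m)}(z^{(m)},g_m).
\label{eq:prod}
\end{equation}
Keeping only the first $nN$ factors gives an error of at most $r\,d(z)\gamma^n/(1-\gamma)$.
\end{theorem}

\noindent{\bf Proof}.
Since $g_n$ is independent of $X_n$, iteration of \eqref{eq:step} shows that the expected product of the first $nN$ factors is $\E[z^{X_{nN+1}}]$.

We have ${\rm Re}\,\lambda(z)\ge0$ and $|\lambda(z)|\le\rho d(z)$. Therefore
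\[
|1-\beta_i(z)|\le b_i\rho\,d(z),\qquad |1-K_i(z,g)|\le(\E S_i+g)\,d(z).
\]
The map $f_i(\cdot,g)$ changes only coordinate $i$, and its new distance to $1$ is at most $b_i(1-(1-\rho)p_i(g))d(z)$. So $d$ never increases, and $\E\,d(z^{(-nN)})\le\gamma^nd(z)$. As $g_m$ is independent of $z^{(m)}$,
\[
\E\sum_{m\le-nN}\big|1-K_{i(m)}(z^{(m)},g_m)\big|\le\frac{r\,d(z)\gamma^n}{1-\gamma}.
\]
The factors have modulus at most one, so this proves a.s.\ absolute convergence and the error bound. At $z=0$ all factors are positive, and hence $\lim_n\P(X_{nN+1}=0)>0$. Thus $\E J<\infty$, and \eqref{eq:J} applies.
\qed

\begin{remark}
For constant glue periods the expectation in \eqref{eq:prod} disappears. Grouping the factors by cycles gives Theorem 3 of \cite{ABR}. The other $X^{(i)}(z)$ follow from \eqref{eq:step}.
\end{remark}

\subsection{Queue length analysis at arbitrary time points}

Let $z$ mark the customers in orbit, and let $w$ mark the glued customers, including the one in service. The generating functions at time $t$ into a glue period of $Q_i$, and at its end, are
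\[
\Phi_i(w,z;t):=\e^{-t\lambda(z[i;w])}X^{(i)}\big(z[i;(1-p_i(t))z_i+p_i(t)w]\big),\qquad Y_i(w,z):=\E\,\Phi_i(w,z;G_i).
\]
For the moments, let $\boldsymbol\lambda:=(\lambda_1,\dots,\lambda_N)^\top$, let $e_i$ be the $i$th unit vector, and put
\[
\pi_i:=p_i(G_i),\qquad A_i:=I+\pi_i(b_i\boldsymbol\lambda-e_i)e_i^\top,\qquad q_i:=(\E S_i+(1+\rho_i)G_i)\boldsymbol\lambda-\lambda_iG_ie_i.
\]
Differentiating \eqref{eq:step} at $z=(1,\dots,1)$ shows how a stage of $Q_i$ transforms the mean vector $m_i$ and the matrix $\Sigma_i$ of second factorial moments:
\begin{align}
m_{i+1}&=\E[A_im_i+q_i],\label{eq:m}\\
\Sigma_{i+1}&=\E\big[A_i\Sigma_iA_i^\top+A_im_iq_i^\top+q_im_i^\top A_i^\top+q_iq_i^\top\big]\nonumber\\
&\quad+\big({\rm Var}\,S_i+(\lambda_i\E G_i+(m_i)_i\,\E\pi_i)\E B_i^2\big)\boldsymbol\lambda\boldsymbol\lambda^\top.\label{eq:S}
\end{align}

\begin{theorem}
\label{thm:arb}
Let the retrial times be exponential and $\rho<1$.
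\begin{itemize}
\item[a)] The time-stationary generating function of the numbers of glued and orbiting customers, restricted to the stages of $Q_i$, is
\[
\frac1{\bar C}\left[\int_0^\infty\!\P(G_i>t)\Phi_i(w,z;t)\,dt
+w\,\frac{Y_i(w,z)-Y_i(\beta_i,z)}{w-\beta_i}\,\frac{1-\beta_i}{\lambda(z)}
+Y_i(\beta_i,z)\frac{1-\sigma_i}{\lambda(z)}\right],
\]
where $\beta_i=\beta_i(z)$ and $\sigma_i=\sigma_i(z)$.
\item[b)] If all $B_j,S_j,G_j$ have finite second moments, then \eqref{eq:m}--\eqref{eq:S}, with indices modulo $N$, have a unique solution. The mean number of type-$i$ customers in the system is
\[
\rho_i+\frac{2\alpha_i+(1+\rho_i)\alpha_i'}{2\lambda_i\bar C},
\]
where
\begin{align*}
\alpha_i&:=\lambda_i\E[G_i(1-\pi_i)](m_i)_i+\E[\pi_i(1-\pi_i)](\Sigma_i)_{ii},\\
\alpha_i'&:=\lambda_i^2\E G_i^2+2\lambda_i\E[G_i\pi_i](m_i)_i+\E[\pi_i^2](\Sigma_i)_{ii}.
\end{align*}
\end{itemize}
\end{theorem}

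\noindent{\bf Proof}.
a) By the renewal reward theorem, we integrate over a stationary stage and divide by $\bar C$. The first and third terms come from the glue period and the switchover. In a visit with $k$ services, the glued customers and the new arrivals contribute $\sum_{l=1}^kw^{k-l+1}\beta_i^{l-1}(1-\beta_i)/\lambda(z)$. This gives the second term.

b) The matrix $A_i$ is nonnegative and fixes $e_j$ for $j\ne i$. With $b:=(b_1,\dots,b_N)^\top$ we have $b^\top A_i=b^\top-(1-\rho)\pi_ib_ie_i^\top$. Hence
\[
b^\top A_N\cdots A_1\le\big(1-(1-\rho)\min_i\pi_i\big)b^\top.
\]
Over a cycle, the linear parts of \eqref{eq:m} and \eqref{eq:S} therefore contract the norms $\sum b_j|x_j|$ and $\sum b_jb_k|x_{jk}|$ by a factor $\gamma$. This gives uniqueness. It also bounds the second moments of $X_n$. By Fatou's lemma the stationary second moments are finite, so they solve the equations.

Let $Y^q$ and $Y^o$ count the glued and orbiting type-$i$ customers at the start of a visit to $Q_i$. Then $\E Y^q=\lambda_i\bar C$, $\E[Y^qY^o]=\alpha_i$ and $\E[Y^q(Y^q-1)]=\alpha_i'$. The $l$th departure leaves on average $Y^o+Y^q-l+\rho_il$ type-$i$ customers behind. Sum over $l\le Y^q$, take expectations and divide by $\E Y^q$, cf.\ \cite[Remark 5]{ABR}. By level crossing and PASTA, this mean at departures is the time-stationary mean.
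\qed

\medskip
By Little's formula, part b) gives exactly the mean waiting times that are approximated in \cite{ABKKR}.

\section{Queue length analysis for general retrial times}
\label{sec:gen}

\subsection{Model description}

We keep the model of Subsection \ref{sec:model}. Now $R_i$ has any non-lattice distribution with finite mean $\mu_i$, and $\bar F_i(x):=\P(R_i>x)$. We extend the definition of $p_i$ by
\[
p_i(g):=\frac1{\mu_i}\int_0^g\bar F_i(x)\,dx .
\]
The {\em walk} of type $i$ is the sequence $0=U_0<U_1<\cdots$ of partial sums of independent copies of $R_i$. Let $H_i(t):=\sum_{k\ge0}\P(U_k\le t)$, and let $O_t$ be the distance from $t$ to the first $U_k\ge t$. We use these standard facts of renewal theory \cite[Chapter V]{Asmussen}, where the asymptotics are for $t\to\infty$:
\begin{equation}
\frac t{\mu_i}\le H_i(t)\le H_i(1)(1+t),\qquad \E O_t\le\mu_iH_i(t)-t=o(t),\qquad \P(O_t\le x)\to p_i(x).
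\label{eq:ren}
\end{equation}
Fix $\ell>0$ with $\P(G_i\ge\ell)>0$ for all $i$. By \eqref{eq:ren} there are $c\in(0,1)$ and $L>0$ such that, for every type,
\begin{equation}
\P(0<O_t<\ell)\ge c\qquad\text{for } t\ge L.
\label{eq:hit}
\end{equation}

The stability condition involves the functions
\[
\varphi(y):=\sum_i\int_0^\infty\min\{1,y\bar F_i(x)\}\,dx,\qquad h(x):=\varphi(x^2).
\]
The function $\varphi$ is finite, continuous, nondecreasing and concave, with $\varphi(0)=0$. So it is subadditive, and
\begin{equation}
h(ax)\le a^2h(x)\quad(a\ge1),\qquad h(x_1+\dots+x_k)\le k\sum_{j=1}^kh(x_j).
\label{eq:h}
\end{equation}

\subsection{Queue length analysis at embedded time points}

Fix for the moment a {\em schedule}, that is, all the lengths $g_n,v_n,s_n$. Let $\mathcal G_i$ be the union of the glue periods of $Q_i$. For $t\ge0$ define
\begin{equation}
\zeta_i(t):=\min\{k\ge1:\ t-U_k\in\mathcal G_i\cup(-\infty,0)\},\qquad y_i(t):=\lambda_i\E\,\zeta_i(t),
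\label{eq:y}
\end{equation}
where the expectation is over the walk only. Thus $y_i(t)$ is a function of the schedule before $t$.

Reverse the order of the first $k$ retrial times of a customer. This shows that $(k+1)$th attempts, made after $k$ failures, have intensity $\lambda_i\P(\zeta_i(t)>k)$ at time $t$. So for a fixed schedule, $y_i$ is the intensity of all type-$i$ attempts. The mean number glued in stage $n$, and the mean number in orbit $i$ at time $t_n$, are then
\begin{align}
a_n&:=\int_{t_n}^{t_n+g_n}y_{i(n)}(t)\,dt,\label{eq:a}\\
\Lambda_{n,i}&:=\int_{[0,t_n)\setminus\mathcal G_i}y_i(t)\bar F_i(t_n-t)\,dt=\lambda_it_n-\sum_{m<n,\ i(m)=i}a_m.\label{eq:La}
\end{align}
The actual schedule depends on the customers. Nevertheless these formulas remain valid, conditionally on $\mathcal F_n:=\sigma(g_m,k_m,v_m,s_m:m<n)$.

\begin{lemma}
\label{lem:poisson}
Given $\mathcal F_n$, the following hold.
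\begin{itemize}
\item[a)] $X_{n,1},\dots,X_{n,N}$ are independent Poisson variables with means $\Lambda_{n,i}$.
\item[b)] For each customer not glued before $t_n$, including future arrivals, take its first attempt in $[t_n,\infty)$. These epochs form independent Poisson processes, one per type, with intensities
\[
\lambda_i+\E\big[y_i(t-R_i);\ t-R_i\in[0,t_n)\setminus\mathcal G_i\big],\qquad t\ge t_n,
\]
the expectation being over $R_i$ only.
\item[c)] Given also $g_n$, the number $k_n$ is Poisson with mean $a_n$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}.
Represent a customer by its type, its arrival time and its infinite sequence of retrial times. These points form a Poisson process. Draw service times only when services start. Let $E_n$ be the set of possible points that have an attempt in a glue period of their own queue before $t_n$. This set is determined by $\mathcal F_n$.

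We claim that, given $\mathcal F_n$, the points outside $E_n$ form a Poisson process with the original intensity. This is clear for $n=1$. Given $\mathcal F_n$ and $g_n$, the set $E_{n+1}\setminus E_n$ is fixed, and $k_n$ is the number of points in it. So $k_n$ is conditionally Poisson and independent of the points outside $E_{n+1}$. The variables $v_n$ and $s_n$ involve only $k_n$ and fresh independent variables. The claim follows by induction.

The three statements now follow from the mapping theorem for Poisson processes, with the means computed as for a fixed schedule.
\qed

\medskip
The lemma also holds when $n$ is a finite stopping time of $(\mathcal F_n)$, as one sees by splitting according to its value.

\begin{theorem}
\label{thm:main}
Let the retrial times be non-lattice with finite means. The system is stable if and only if $\rho<1$ and
\begin{equation}
\E h(B_j)+\E h(S_j)+\E h(G_j)<\infty,\qquad j=1,\dots,N.
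\label{eq:crit}
\end{equation}
In that case
\begin{equation}
X(z)=\lim_{n\to\infty}\ \sum_{k_1,\dots,k_{nN}\ge0}\E_k\prod_{m=1}^{nN}\frac{a_m^{k_m}}{k_m!}\,\e^{-z_{i(m)}a_m-\lambda(z)(g_m+v_m+s_m)}.
\label{eq:main}
\end{equation}
Under $\E_k$ all $g_m,v_m,s_m$ are independent, $g_m$ and $s_m$ have their usual laws, $v_m$ is a sum of $k_m$ independent copies of $B_{i(m)}$, and $a_m$ is given by \eqref{eq:y} and \eqref{eq:a}.

If $\rho<1$ and \eqref{eq:crit} fails, the total number of customers at the start of the $n$th cycle tends to infinity in probability.
\end{theorem}

\noindent{\bf Proof}.
We prove (i) the formula, (ii) necessity, and (iii) the last assertion. Sufficiency is proved in Subsection \ref{sec:suff}.

\medskip\noindent
Ad (i): By Lemma \ref{lem:poisson}a and \eqref{eq:La},
\[
\E[z^{X_{n+1}}]=\E\exp\Big(-\lambda(z)t_{n+1}+\sum_{m\le n}(1-z_{i(m)})a_m\Big).
\]
By Lemma \ref{lem:poisson}c, the law of the first $n$ stages is obtained by weighting $\E_k$ with $\prod_m\e^{-a_m}a_m^{k_m}/k_m!$ and summing over $k$. So the series in \eqref{eq:main} equals $\E[z^{X_{nN+1}}]$. In a stable system this converges to $X(z)$.

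\medskip\noindent
Ad (ii): Let the system be stable. We have seen that $\rho<1$. Fix $i,j\le N$ and consider the visit and switchover of stage $j$. This is a period of length $V:=v_j+s_j$ in which all attempts fail. Given $V$, the arrivals in this period are Poisson, with independent retrial times.

Let $x\ge V$. A customer can start at most one retrial time longer than $x$ within the period. So the number of new type-$i$ customers who do so is Poisson with mean
\[
\lambda_i\bar F_i(x)\int_0^VH_i(u)\,du\ \ge\ \frac{\lambda_i}{2\mu_i}V^2\bar F_i(x).
\]
One such customer forces $T>x$. For $x<V$ we have $T>x$ in any case. Hence $\P(T>x\mid V)$ is at least a positive constant times $\min\{1,V^2\bar F_i(x)\}$, for all $x$. Integration gives $\E h(v_j+s_j)<\infty$.

This yields $\E h(S_j)<\infty$, and also $\E h(B_j)<\infty$ because $\P(k_j\ge1)>0$. Finally, all type-$j$ arrivals in the glue period are served in the visit. By the law of large numbers, $\P(v_j\ge\rho_jg_j/2\mid g_j)\ge1/2$ for large $g_j$. With \eqref{eq:h} we get $\E h(G_j)<\infty$.

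\medskip\noindent
Ad (iii): By (ii) and \eqref{eq:J}, $\E J=\infty$. The discrete renewal theorem gives
\[
\E\exp\Big(-\sum_i\Lambda_{nN+1,i}\Big)=\P(X_{nN+1}=0)\to0 .
\]
So $\sum_i\Lambda_{nN+1,i}\to\infty$ in probability, and Lemma \ref{lem:poisson}a gives the assertion.
\qed

\begin{remark}
\label{rem:ex}
(i) If all $\E R_i^a$ are finite for some $a\ge1$, then $h(x)=O(x^{2/a})$. For $a>1$ this follows from Markov's inequality. Thus $\rho<1$ is the exact stability condition if the retrial times have finite variances, or if all service, switchover and glue times do.

(ii) Take $N=1$, constant $G$ and $S$, and $\P(B>x)=\P(R>x)=x^{-a}$ for $x\ge1$, with $a>1$. Then $h(x)$ is of exact order $x^{2/a}$. The system is stable if and only if $\rho<1$ and $a>\sqrt2$. The reason is that a long service $B$ produces of the order of $B^2$ failed attempts, and the system cannot empty before the longest of the resulting retrial times has ended.

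(iii) The non-lattice assumption cannot simply be dropped. If $N=1$, $R=B=1$ and $G=S=1/2$, then customers arriving in $[k+1/2,k+1)$, $k=0,1,\dots$, are never served.
\end{remark}

\subsection{Sufficiency of the stability condition}
\label{sec:suff}

Assume $\rho<1$ and \eqref{eq:crit}. We shall find a sequence of epochs, of positive density, at which the means $\Lambda_{n,i}$ are tight. Below, $C_1,C_2,\dots$ are constants that depend only on the model.

Call a cycle {\em long} if all its glue periods have length at least $\ell$. Cut the sequence of cycles after each long cycle, and call the pieces {\em rounds}. Let $0=\tau_0<\tau_1<\cdots$ be their endpoints. Let $D_n$ be the total glue and switchover time in round $n$. The $D_n$ are i.i.d.\ and at least $\ell$. A round has a geometric number of cycles, so $\E D_1<\infty$ and, by \eqref{eq:h}, $\E h(D_1)<\infty$.

Fix $\rho'\in(\rho,1)$ and $\Delta>\E D_1/(1-\rho')$. Call the index $n$ {\em good} if
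\[
\tau_n-\tau_{n-k}\le\Delta k\qquad\text{for } 0\le k\le n .
\]
The index $0$ is good. If $n$ is good, the next good index is $n+k$, where $k\ge1$ is the first integer with $\tau_{n+k}-\tau_n\le\Delta k$.

\begin{lemma}
\label{lem:y}
If $n$ is good, then $y_i(t)\le C_1(1+\tau_n-t)$ for all $i$ and $0\le t<\tau_n$.
\end{lemma}

\noindent{\bf Proof}.
Fix the schedule. Extend it to negative times by rounds of length $\ell$, each regarded as a glue period of $Q_i$. Then $\tau_n-\tau_{n-k}\le\Delta k$ for all $k\ge0$, and $\zeta_i(t)$ is the number of steps the backward walk from $t$ needs to enter a glue period of $Q_i$. Say that the points of $[\tau_{n-j},\tau_{n-j+1})$ have {\em depth} $j$, and put $l:=\lceil L/\ell\rceil+1$.

We split the walk into trials. From a point at depth $j$, select a glue period of $Q_i$ of length at least $\ell$ in the round at depth $j+l$. Its right endpoint lies at a distance $u\in[L,\Delta(j+l)]$. The trial ends when the walk reaches or passes that endpoint, and it succeeds if $0<O_u<\ell$. A success occurs with probability at least $c$ and puts the walk in the glue period. The mean number of steps in the trial is at most $H_i(u)\le C_2j$.

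Every round has length at least $\ell$, so the depth after the trial is $j'\le j+l+1+O_u/\ell$. By \eqref{eq:ren}, $\E O_u\le c\ell u/(2\Delta)+C_3$ for all $u$. Therefore
\[
\E[j';\text{ failure}]\le(1-c)j+l+1+\E O_u/\ell\le(1-c/2)j+C_4 .
\]
Let $x_k$ be the expected depth after $k$ trials, on the event that all of them fail. Then $x_{k+1}\le(1-c/2)x_k+C_4(1-c)^k$, so $\sum_kx_k\le C_5x_0$. Since $\E\zeta_i(t)\le C_2\sum_kx_k$ and $x_0\le1+(\tau_n-t)/\ell$, the lemma follows.
\qed

\medskip
We also need a moment bound for first passage times. Such bounds are classical for powers. Because $h$ need not be convex we include a proof, which uses symmetrization and a truncation in the style of Burkholder \cite{Burk}.

\begin{lemma}
\label{lem:rw}
Let $W_k=W_0+\xi_1+\dots+\xi_k$, where the $\xi_k\ge-\Delta$ are i.i.d.\ with negative mean, and $W_0\ge0$ is integrable and independent of them. Put $\kappa:=\min\{k:W_k<0\}$. If $\E h(W_0)$ and $\E h(|\xi_1|)$ are finite, then so are $\E\kappa$ and $\E h(\kappa)$.
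\end{lemma}

\noindent{\bf Proof}.
Wald's identity at $\kappa\wedge n$ gives $\E\kappa\le(\E W_0+\Delta)/|\E\xi_1|$.

Next we bound $W^*:=\max_{k\le\kappa}W_k$. Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and put
\[
\eta_k:=(\xi_k-\xi_k')1\{\kappa\ge k\},\qquad Z:=\sup_k|\eta_1+\dots+\eta_k|,\qquad \Xi_k:=\sum_{j\le k}\eta_j^2 .
\]
Given the past and $|\eta_k|$, the variable $\eta_k$ is symmetric. So for $u>0$ the sums $\sum_{j\le k}\eta_j1\{\Xi_j\le u\}$ form a martingale with second moment at most $\E[\Xi_\infty\wedge u]$. On $\{\Xi_\infty\le u\}$ no term is removed. Doob's inequality yields
\[
\E[Z^2\wedge u]\le4\E[\Xi_\infty\wedge u]+u\P(\Xi_\infty>u)\le5\E[\Xi_\infty\wedge u].
\]
Take $u=1/\bar F_i(x)$, multiply by $\bar F_i(x)$, integrate over $x$ and sum over $i$. By subadditivity,
\[
\E h(Z)\le5\E\varphi(\Xi_\infty)\le5\,\E\kappa\;\E h(|\xi_1-\xi_1'|)<\infty .
\]
The event that all partial sums of $(\xi_k')$ are nonpositive has positive probability and is independent of $W^*$. On it, $W^*\le W_0+Z$. Hence $\E h(W^*)<\infty$.

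Let $\beta:=|\E\xi_1|/2$. If $\kappa>2k$ and $W^*\le\beta k$, then $W_{2k}-W_k\ge-\beta k$. So
\[
\P(\kappa>2k)\le\P(W^*>\beta k)+\P(\kappa>k)\,\P(\xi_1+\dots+\xi_k\ge-\beta k).
\]
The last factor tends to zero. With $k=\lceil x\rceil$ we get, for all large $x$,
\[
\P(\kappa>3x)\le\P(W^*>\beta x)+\tfrac1{18}\P(\kappa>x).
\]
Integrate with respect to $dh(x)$ over $[0,n]$ and use \eqref{eq:h}:
\[
\tfrac19\E h(\kappa\wedge n)\le\E h\big((\kappa/3)\wedge n\big)\le{\rm const}+\E h(W^*/\beta)+\tfrac1{18}\E h(\kappa\wedge n).
\]
Thus $\E h(\kappa\wedge n)$ is bounded in $n$.
\qed

\medskip\noindent
{\bf Proof of sufficiency in Theorem \ref{thm:main}}.
Let $0=n_0<n_1<\cdots$ be the good indices, and let $\kappa_j:=n_j-n_{j-1}$.

\medskip\noindent
{\em Step 1: the gaps $\kappa_j$.}
Condition on the server's history at $\tau_n$, where $n=n_{j-1}$. By Lemmas \ref{lem:poisson}b and \ref{lem:y}, the first attempts after $\tau_n$ of type-$i$ customers form a Poisson process whose intensity at $\tau_n+x$ is at most
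\[
\lambda_i+C_1\E[1+R_i;\ R_i>x].
\]
The second term is bounded and tends to zero. Put $\lambda_i':=\lambda_i\rho'/\rho$. There is a constant $x_*$ such that the mean number of these attempts in $[\tau_n,\tau_n+x]$ is at most $\lambda_i'(x_*+x)$, for all $x$ and $i$.

Write these processes as time changes of independent unit-rate Poisson processes $\Pi_i$. Let $A(x)$ be the sum, over $i$, of the first $\Pi_i(\lambda_i'x)$ service times drawn at $Q_i$ after $\tau_n$. Then $A$ is compound Poisson with $\E A(1)=\rho'$. It is independent of the conditioning and of $D_{n+1},D_{n+2},\dots$. A customer must make an attempt before being served, so the server works for at most $A(x_*+x)$ time units in $[\tau_n,\tau_n+x]$.

If $\tau_{n+k}-\tau_n>\Delta k$, the server spends at most $D_{n+1}+\dots+D_{n+k}$ time units not working in $[\tau_n,\tau_n+\Delta k]$. In that case
\[
W_k:=A(x_*+\Delta k)+D_{n+1}+\dots+D_{n+k}-\Delta k\ \ge0 .
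\]
So $\kappa_j$ is at most the first $k$ with $W_k<0$. The walk $W$ has negative drift by the choice of $\Delta$. By \eqref{eq:h} and \eqref{eq:crit}, it meets the other conditions of Lemma \ref{lem:rw}. Hence, by induction, all $n_j$ are finite, and each $\kappa_j$ is stochastically dominated by one variable $\kappa$ with $\E\kappa+\E h(\kappa)<\infty$.

\medskip\noindent
{\em Step 2: tightness.}
The interval $[\tau_{n_{j-1}},\tau_{n_j})$ has length between $\ell$ and $\Delta\kappa_j$. Lemma \ref{lem:y}, applied at $n_j$, gives $y_i\le C_6\kappa_j$ on it. Let $\Lambda_j^*$ be the sum over $i$ of the means \eqref{eq:La} at time $\tau_{n_j}$. Then
\begin{equation}
\Lambda_j^*\le C_7\sum_{l=0}^{j-1}\sum_i\kappa_{j-l}^2\,\bar F_i(\ell l).
\label{eq:tight}
\end{equation}
The probability that the terms with $l\ge l_0$ add up to more than $1$ is at most
\[
\sum_{l\ge l_0}\sum_i\E\min\{1,\kappa^2\bar F_i(\ell l)\}.
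\]
For $l_0=1$ this series is at most $\E h(\kappa)/\ell<\infty$. So it tends to zero as $l_0\to\infty$. For fixed $l_0$, the terms of \eqref{eq:tight} with $l<l_0$ are tight in $j$. Thus $(\Lambda_j^*)$ is tight, and Lemma \ref{lem:poisson}a gives a $c_0>0$ with
\[
\P(\text{the system is empty at }\tau_{n_j})=\E\,\e^{-\Lambda_j^*}\ge c_0\qquad\text{for all } j.
\]

\medskip\noindent
{\em Step 3: regeneration.}
We have $\E\tau_{n_j}\le j\Delta\E\kappa$. So for each $j\le c_0t/(2\Delta\E\kappa)$, the epoch $\tau_{n_j}$ is a regeneration epoch in $[0,t]$ with probability at least $c_0/2$. The mean number of regenerations in $[0,t]$ therefore grows at least linearly. The elementary renewal theorem gives $\E T<\infty$.
\qed

\subsection{Queue length analysis in heavy traffic}

The factors in \eqref{eq:main} depend on all earlier stages. In heavy traffic this dependence simplifies. Let $\lambda_i=\rho\hat\lambda_i$, where the numbers $\hat\rho_i:=\hat\lambda_ib_i$ add up to one, and keep all distributions fixed. With $\hat\rho:=(\hat\rho_1,\dots,\hat\rho_N)^\top$, define the column-stochastic matrices
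\[
P_m:=I+p_{i(m)}(g_m)\,(\hat\rho-e_{i(m)})e_{i(m)}^\top,\qquad m\in\mathbb Z .
\]
Every entry in the first row of $P_N\cdots P_1$ is at least $\hat\rho_1\min_ip_i(g_i)>0$. So successive cycles contract the probability simplex, in the $\ell^1$ distance, by i.i.d.\ factors less than one. Consequently
\begin{equation}
\Theta_m:=\lim_{k\to-\infty}P_{m-1}P_{m-2}\cdots P_k\,x
\label{eq:Theta}
\end{equation}
exists a.s., uniformly in the probability vector $x$, and does not depend on $x$. Put
\[
\bar p_i:=\E p_i(G_i),\qquad u_i:=\hat\rho_i\Big(\frac1{\bar p_i}-\sum_{j<i}\hat\rho_j\Big),\qquad \delta:=\sum_iu_i,\qquad \omega:=\sum_i\hat\lambda_i\E B_i^2 .
\]

We first show that few customers stay for many cycles. Let $\psi(x)$ be the supremum of the probability that a walk avoids a given finite family of at least $x$ disjoint intervals of length $\ell$ in $[0,\infty)$. The supremum is over all types and all such families, so $\psi$ is nonincreasing.

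\begin{lemma}
\label{lem:psi}
If all $\E R_i^2$ are finite, then $\int_0^\infty\psi(x)\,dx<\infty$.
\end{lemma}

\noindent{\bf Proof}.
Splitting according to the last point of the walk before $t$ gives $\P(O_t>x)\le H_i(1)\sum_{k\ge0}\bar F_i(x+k)$. So $\bar O(x):=\sup_{i,t}\P(O_t>x)$ is integrable on $[0,\infty)$. For $x<0$ it equals one.

Given a family of at least $x$ intervals, let $t$ be the first left endpoint that is at least $L$. By \eqref{eq:hit}, the walk misses that interval with probability at most $1-c$. At most $(L+O_t)/\ell+2$ intervals start before $t+O_t$. Restarting the walk at $t+O_t$ gives
\[
\psi(x)\le(1-c)\,\psi\big((1-c/2)x\big)+\bar O(c\ell x/2-L-2\ell).
\]
If no such $t$ exists, the argument of $\bar O$ is negative and the bound is trivial. Now integrate over $[0,n]$ and use $(1-c)/(1-c/2)<1$.
\qed

\begin{theorem}
\label{thm:ht}
Let the retrial times be non-lattice, and let all $\E R_i^2$ and $\E B_i^2$ be finite. As $\rho\uparrow1$,
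\[
(1-\rho)\big(b_1X^{(1)}_1,\dots,b_NX^{(1)}_N\big)^\top\ \longrightarrow\ \Gamma\,\Theta_1\qquad\text{in distribution},
\]
where $\Gamma$ is independent of $\Theta_1$ and is gamma distributed with shape $2r\delta/\omega$ and rate $2/\omega$. Moreover, $\E\Theta_1=u/\delta$.
\end{theorem}

\noindent{\bf Proof}.
Put $\varepsilon:=1-\rho$. By Remark \ref{rem:ex}(i) the system is stable for every $\rho<1$.

\medskip\noindent
{\em Step 1: old customers.}
Counting customers by their arrival times, we can write
\begin{align*}
\Lambda_{m,i}&=\lambda_i\int_0^{t_m}\P\big(t+U\text{ avoids }\mathcal G_i\cap[0,t_m)\big)\,dt,\\
a_m&=\lambda_{i(m)}\int_0^{t_m+g_m}\P\big(t+U\text{ first meets }\mathcal G_{i(m)}\text{ in stage }m\big)\,dt,
\end{align*}
with probabilities taken over the walk $U$ only. Let $k<m$, and let $M$ be the number of glue periods of $Q_i$ of length at least $\ell$ in stages $k+1,\dots,m-1$. Stage $k$ contributes at most $\lambda_i(t_{k+1}-t_k)\psi(M)$ to $\Lambda_{m,i}$, and also to $a_m$ if $i=i(m)$.

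The variable $M$ is independent of $t_{k+1}-t_k$. It is binomial, with at least $\lfloor(m-k-1)/N\rfloor$ trials. Now $\sum_n\P({\rm Bin}(n,p)=j)=1/p$ for every $j$. So by Lemma \ref{lem:psi} the mean contribution is at most $\phi(m-k)\,\E[t_{k+1}-t_k]$, where $\phi$ is summable and does not depend on $\rho$.

By regeneration, $\E[t_{k+1}-t_k]\le\E T$, and the mean length of the $n$th cycle tends to $r/\varepsilon$. For each $\rho$ choose a multiple $n\ge1/\varepsilon$ of $N$ so large that
\begin{itemize}
\item $\E[t_{k+1}-t_k]\le2r/\varepsilon$ for all $k\ge n/2$;
\item $\E T\sum_{l\ge n/4}\phi(l)\le1$;
\item the laws of $X_{n+1}$ and $X_{n+N+1}$ are within $\varepsilon^2$ of that of $X^{(1)}$ in total variation.
\end{itemize}
Renumber stage $n+m$ as stage $m$. For fixed $m$ and $l_0$, the stages before $m-l_0$ contribute to $\varepsilon\Lambda_{m,i}$ and $\varepsilon a_m$ a mean of at most
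\begin{equation}
2r\sum_{l>l_0}\phi(l)+o(1),\qquad\varepsilon\downarrow0 .
\label{eq:old}
\end{equation}
In particular $\E\Lambda_{m,i}$ and $\E a_m$ are $O(1/\varepsilon)$. By Lemma \ref{lem:poisson}, the differences $X_{m,i}-\Lambda_{m,i}$, $k_m-a_m$ and $v_m-b_{i(m)}a_m$ have second moments $O(1/\varepsilon)$. They vanish in probability after multiplication by $\varepsilon$.

\medskip\noindent
{\em Step 2: the direction of the limit.}
By tightness, every sequence $\varepsilon\downarrow0$ has a subsequence along which $g_m$, $s_m$ and the scaled variables converge in distribution, jointly for all $m\in\mathbb Z$. By Skorokhod's representation we may assume a.s.\ convergence. Write
\[
\hat v_m:=\lim\varepsilon v_m=\lim\varepsilon b_{i(m)}a_m,\qquad w_{m,i}:=\lim\varepsilon b_iX_{m,i}=\lim\varepsilon b_i\Lambda_{m,i},
\]
and keep the name $g_m$ for the limiting glue periods.

No glue period lies between visit $m-1$ and stage $m$. So the arrivals in that visit, together with \eqref{eq:ren}, give
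\[
\hat v_m\ge\hat\rho_{i(m)}\,p_{i(m)}(g_m)\,\hat v_{m-1}.
\]
Suppose $\hat v_k>0$. Then all later $\hat v_m$ are positive, and the gaps between later glue periods tend to infinity. Apply the last limit in \eqref{eq:ren} at these glue periods one after another; this is possible because the overshoots are tight and $p_i$ is continuous. A type-$i$ walk started in visit $k$ thus meets any finite number of them asymptotically independently, with probabilities $p_i(g_l)$.

Visits with $\hat v_k=0$, glue periods and switchovers have length $o(1/\varepsilon)$ and contribute nothing. Using \eqref{eq:old} for the remote past, we obtain
\[
w_{m,i}=\hat\rho_i\sum_{k<m}\hat v_k\prod_{k<l<m,\ i(l)=i}\big(1-p_i(g_l)\big),\qquad \hat v_m=p_{i(m)}(g_m)\,w_{m,i(m)} .
\]
Hence $w_{m+1}=P_mw_m$, and $\Gamma:=\sum_iw_{m,i}$ does not depend on $m$. The vector $w_m$ is independent of $(g_l)_{l\ge m}$, because $X_m$ is. As $m$ is arbitrary, $\Gamma$ is independent of the whole sequence $(g_l)$. By \eqref{eq:Theta}, $w_m=\Gamma\Theta_m$.

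The vector $\E\Theta_1$ is fixed by $\E P_N\cdots\E P_1$. This matrix has a positive first row, so it has only one fixed probability vector. Apply $\E P_1,\dots,\E P_N$ to $u$ in turn. Just before step $i$, coordinate $i$ equals $\hat\rho_i/\bar p_i$, so step $i$ adds $\hat\rho_i(\hat\rho-e_i)$. These additions sum to zero. Thus $\E\Theta_1=u/\delta$, and
\begin{equation}
\E[\hat v_i\mid\Gamma]=\hat\rho_i\Gamma/\delta,\qquad i=1,\dots,N.
\label{eq:v}
\end{equation}

\medskip\noindent
{\em Step 3: the law of $\Gamma$.}
Fix $\theta>0$. Put $z_j:=\E[\e^{-\varepsilon\theta B_j}]$, $q:=\theta+\omega\theta^2/2$ and $\Psi(\theta):=\E[\e^{-\theta\Gamma}]$. Taylor expansion gives
\[
\lambda(z)=\varepsilon\theta-\varepsilon^2q+o(\varepsilon^2),\qquad \beta_i(z)/z_i=\exp\big(\varepsilon^2b_iq+o(\varepsilon^2)\big).
\]
For $1\le i\le N$, let the vector $X_i'$ count all customers, glued or not, at the end of the glue period of stage $i$. Whatever the retrial distributions are,
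\[
\E[z^{X_i'}]=\E[z^{X_i}]\,\E[\e^{-\lambda(z)G_i}],\qquad
\E[z^{X_{i+1}}]=\sigma_i(z)\,\E\big[z^{X_i'}(\beta_i(z)/z_i)^{k_i}\big].
\]
For small $\varepsilon$ we have $z^{X_i'}\le z_i^{k_i}\le\e^{-\varepsilon\theta b_ik_i/2}$. So the variables $\varepsilon^{-1}z^{X_i'}((\beta_i(z)/z_i)^{k_i}-1)$ are uniformly bounded. They converge in distribution to $q\hat v_i\e^{-\theta\Gamma}$. Therefore
\[
\varepsilon^{-1}\big(\E[z^{X_{i+1}}]-\E[z^{X_i}]\big)\ \longrightarrow\ -\theta(\E G_i+\E S_i)\Psi(\theta)+q\,\E[\hat v_i\e^{-\theta\Gamma}].
\]
Sum over $i$. By the choice of $n$, the left-hand sides add up to $O(\varepsilon)$. With \eqref{eq:v} this gives $\theta r\Psi(\theta)=-q\Psi'(\theta)/\delta$. Since $\Psi(0+)=1$,
\[
\Psi(\theta)=(1+\omega\theta/2)^{-2r\delta/\omega}.
\]
The limit is the same along every subsequence, which proves the theorem.
\qed

\begin{remark}
(i) For constant glue periods $\Theta_1=u/\delta$. If the retrial times are also exponential, we recover the limit at cycle beginnings found in \cite{ADR}.

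(ii) The retrial distribution enters only through $p_i(g)=\E[R_i\wedge g]/\mu_i$, and $R_i\wedge g$ is concave in both arguments. For fixed means, making retrial times or glue periods more variable in the convex order therefore cannot decrease $\delta$. So it cannot make $\Gamma$ stochastically smaller.
\end{remark}

\section{Conclusions and suggestions for future research}
\label{sec:concl}

We have extended the main theorem of \cite{ABR} to random glue periods and to non-lattice retrial times with finite means. With exponential retrial times the infinite product survives under an expectation. With general retrial times it is replaced by \eqref{eq:main}, and the condition $\rho<1$ must be supplemented by \eqref{eq:crit}.

Several questions remain. We have no rate of convergence for \eqref{eq:main} beyond the exponential case, and a rate would be needed for numerical work. Lattice retrial times, such as those produced by a delay line of fixed length, require a condition that excludes the resonance in Remark \ref{rem:ex}(iii). Finally, it would be interesting to know whether Theorem \ref{thm:ht} remains true for retrial times of infinite variance.

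\end{document}
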